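# Target Controllability of Multiagent Systems under Random Directed Weighted Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under leader–follower Laplacian dynamics, a target set can be controllable only if its nodes are reachable and lie in distinct cells of the coarsest equitable partition that isolates the leaders. Ji, Ji, Liu, and Lin showed that this criterion is sufficient when every distance layer is a single cell. That hypothesis cannot be dropped for all graphs. We determine conditions under which it can be dropped, with high probability, for a random digraph. The digraph has $n$ nodes, a fixed number $l$ of leaders, edge probability $p$ bounded away from 1, and independent weights from a fixed finite set of positive numbers.

If $np\ge(\frac13+\varepsilon)\log n$, the criterion is necessary and sufficient simultaneously for all target sets whose nodes have at least two children each. The constant $\frac13$ is optimal when at least two weights occur. For $np\ge(\frac13+\varepsilon)\log n$, the criterion decides all target sets exactly when no $l+1$ childless nodes have the same weighted in-degree. Within this range, the threshold for that property is $np=\log n-\frac{\kappa l}{2l+2}\log\log n$, where $\kappa$ is the dimension of the rational span of the weights.

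## I. Introduction

A multiagent system is usually steered through a few leaders, while the other agents only react to their neighbors. In a large system it is often enough to steer some of the agents, called targets. One would like to read from the graph which target sets can be steered.

Leader–follower controllability was formulated by Tanner [2], and Rahmani et al. [3] identified equitable partitions as an obstruction to it. Zhang, Cao, and Camlibel [4] bounded the controllable dimension from above by partitions and from below by distances. Aguilar and Gharesifard [5] gave necessary partition conditions for weighted digraphs. For target sets, van Waarde et al. [6] obtained distance conditions, and Hao et al. [7] obtained an exact algebraic test.

Our starting point is Theorem 1 of Ji, Ji, Liu, and Lin [1]. It assumes that the followers at each distance from the leaders lie in one cell of the coarsest equitable partition. It concludes that a target set is controllable if and only if its nodes are reachable and lie in distinct cells. The assumption is restrictive, since it forces the reachable followers to collapse to a single chain of cells. We ask whether the conclusion holds for typical graphs. Arguments based on generic weights do not answer this when the weights are all 1 or come from a finite set.

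The closest results for random graphs concern adjacency matrices or dense graphs. O'Rourke and Touri [8] proved that almost all graphs are controllable from the all-ones vector under adjacency dynamics. Luh and O'Rourke [9] proved controllability from one node for the adjacency matrix of a random digraph with constant $p$. Lopatto and Luh [10] showed that undirected adjacency eigenvectors have no zero coordinate down to $np$ of order $\log^{7+\varepsilon}n$. For the undirected Laplacian with constant $p$, Christoffersen et al. [11] proved that the spectrum is simple and that each eigenvector has at most one zero coordinate. They left open both the exclusion of that zero and the sparse case.

We treat the directed Laplacian with a fixed number of leaders, a fixed finite set of weights, and $p$ bounded away from 1. The following statements hold with high probability.

1. For $np\ge(\frac13+\varepsilon)\log n$, the criterion of [1] holds without the layer hypothesis for all target sets whose nodes have at least two children (Theorem 1).
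2. The constant $\frac13$ cannot be lowered if at least two weights occur (Theorem 2).
3. For $np\ge(\frac13+\varepsilon)\log n$, a condition on the childless nodes determines whether the criterion holds for all target sets, and we find its threshold (Theorem 3).

These statements are probabilistic, and Example 1 shows that the criterion does not hold on every graph. Corollary 2 combines our result with the theorem of [1], which it contains as an extreme case.

The proof adapts several known ideas: the level-set method of Halász [12], the replacement of random vectors by sparser ones due to Kahn, Komlós, and Szemerédi [13], the reshuffling of neighbors used in [11], [14], and the local analysis of sparse null vectors in [15]. Reshuffling between two nodes supplies too little randomness at our lowest densities, so we combine two different switchings there.

Section II fixes the model. Section III proves the criterion for first-order systems, and Section IV locates the thresholds. Section V covers high-order systems. Examples and conclusions follow in Sections VI and VII.

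## II. Preparatory Knowledge

Let $\mathcal G$ be a digraph on $V=\{1,\dots,n\}$ with adjacency matrix $A=[a_{ij}]$. For $i\ne j$, a value $a_{ij}>0$ is the weight of an edge from the *parent* $j$ to the *child* $i$. A *sink* has no child, and a *source* has no parent. The *in-degree* of $i$ is $\sum_{j\ne i}a_{ij}$. The Laplacian is $L=D-A$, where $D=\operatorname{diag}(D_1,\dots,D_n)$ contains the row sums of $A$.

The nodes $1,\dots,l$ are leaders, and the others are followers. A node is *reachable* if a directed path, possibly of length zero, leads to it from a leader. For a target set $T\subseteq V$, consider

$$\dot x=-Lx+Bu,\qquad y=Hx,\tag{1}$$

where $B=[e_1,\dots,e_l]$ and $H$ selects the coordinates in $T$. Let $\mathcal R$ be the complex span of the columns of $B,LB,L^2B,\dots$. By the rank test [1, Lemma 2], system (1) is target controllable if and only if $H\mathcal R=\mathbb C^T$. We then call $T$ *controllable*.

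**Definition 1.** A partition of $V$ is *equitable* if, for all cells $C,C'$, the sum $\sum_{j\in C'}a_{ij}$ is the same for every $i\in C$. Let $\pi_{0EP}$ be the coarsest equitable partition in which each leader is a cell. A target set is *admissible* if its nodes are reachable and lie in distinct cells of $\pi_{0EP}$.

Let $\pi$ be any equitable partition in which each leader is a cell. By induction on the distance, the nodes of a cell are equally far from the leader set. The sums in Definition 1, for $C\ne C'$, are the weights of the quotient digraph $\mathcal G/\pi$. The indicator matrix $P_\pi$ satisfies $LP_\pi=P_\pi L_\pi$ and $B=P_\pi B_\pi$, so

$$\mathcal R(\mathcal G)=P_\pi\,\mathcal R(\mathcal G/\pi).\tag{2}$$

Thus vectors in $\mathcal R$ are constant on cells. They also vanish at unreachable nodes. This gives the known fact that **every controllable target set is admissible**. Only the converse is at issue.

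**Definition 2.** Fix $l\ge1$, a finite set $\Omega\subset(0,\infty)$, and positive numbers $\nu_w$, $w\in\Omega$, with sum 1. In the random digraph $\mathcal G(n,p)$, the entries $a_{ij}$ are independent. Each equals $w\in\Omega$ with probability $p\nu_w$ and equals 0 with probability $1-p$.

For convenience, the diagonal entries of $A$ are drawn in the same way. They cancel in $L$ and are ignored in all graph notions. Put $d=np$. Except in Theorem 2, we assume

$$d\ge(\tfrac13+\varepsilon)\log n,\qquad p\le p_0,\tag{3}$$

for fixed $p_0<1$ and $\varepsilon>0$. We may take $\varepsilon<0.1$.

Logarithms are natural, $n$ is large, and *whp* means with probability tending to 1. The letters $c,C$ denote positive constants that may change from line to line. A vector $v$ *annihilates* $z$ if $v^Tz=0$. The *equation of column $j$* for a pair $(\lambda,v)$ is $v^T(L-\lambda)e_j=0$, that is,

$$\sum_i v_ia_{ij}=(D_j-\lambda)v_j.\tag{4}$$

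Besides standard binomial tail bounds, we use the following results.

**Lemma 1.**

1. [16] A pair $(F,G)$ is controllable if and only if $\operatorname{im}(F-\lambda)+\operatorname{im}G$ is the whole space for every $\lambda\in\mathbb C$.
2. [17] Nonempty compact subsets of a torus satisfy $\operatorname{meas}(S+S')\ge\min\{1,\operatorname{meas}S+\operatorname{meas}S'\}$, where meas is the Haar probability measure.
3. [18] If $np\to\infty$, a given node of $\mathcal G(n,p)$ whp reaches all but $o(n)$ nodes.

## III. Target Controllability of a First-Order Multiagent System

We first describe the obstructions with small support. We then show that an obstruction with large support has few linear relations among its coordinates, and use this to exclude it.

### A. Vectors with small support

Fix $\alpha\in(0,\frac14)$ so small that $\Pr(\operatorname{Bin}(n-8,p)<\alpha d)\le e^{-(1-\varepsilon)d}$. Note that $(1-\varepsilon)(\frac13+\varepsilon)>\frac13$.

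A node is *light* if it has fewer than $\alpha d$ parents or fewer than $\alpha d$ children. Otherwise it is *heavy*. Given a set $S$ of heavy nodes, a child $i$ of $j\in S$ is *private* if $i$ is a heavy follower outside $S$ and $j$ is its only parent that is light or in $S$.

**Lemma 2.** There are constants $c_1\in(0,\frac1{40})$ and $\delta\in(0,\frac1{10})$ such that whp the following hold for both $A$ and $A^T$.

- **(P1)** Each row has at most $10d$ nonzero entries. At most $n^{2/3}$ nodes are light. There is an edge from any set of at least $\delta n$ nodes to any disjoint set of at least $\delta n$ nodes.
- **(P2)** Ignoring directions, no connected subgraph on at most eight nodes contains three light nodes, a light node and a leader, or a light node and a cycle. Two opposite edges count as a cycle. In particular, leaders are heavy.
- **(P3)** Every nonempty set $S$ of at most $2c_1/p$ heavy nodes has a member with fewer than $\alpha d$ nonprivate children.
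- **(P4)** If $c_1/p<|\operatorname{supp}x|\le\delta n$ and $b\in\mathbb C$, then $(Ax)_i\ne b$ for more than $2\delta n$ indices $i$.

*Proof.* (P1) A row violates the first assertion with probability at most $(e/10)^{10d}\le n^{-4}$. The expected number of light nodes is $o(n^{2/3})$. The last assertion fails with probability at most $4^n(1-p)^{\delta^2n^2}$.

(P2) It suffices to count trees and unicyclic subgraphs. The edges joining different nodes of a subgraph to its complement are independent. The expected count is therefore $O(nd^8e^{-3(1-\varepsilon)d})$ for the first kind and $O(d^8e^{-(1-\varepsilon)d})$ for the other kinds. Both tend to zero.

(P3) Put $y=e^{18/\alpha}$ and $c_1=1/(2y^2)$. Fix any set $S$ of size $s\le2c_1/p$. Let $\xi_i$ count the nonzero entries of row $i$ in the columns $S$, and let

$$\xi=\sum_{i\in S}\xi_i+\sum_{i\notin S}\xi_i\mathbf 1_{\{\xi_i\ge2\}}.$$

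Since $spy^2\le1$, independence of the rows gives

$$\mathbb E y^\xi\le\exp\big(s^2py+n(spy)^2\big)\le e^{2sd}.$$

Hence $\Pr(\xi>\alpha sd/2)\le e^{-7sd}\le n^{-2s}$, and a union bound covers all $S$. So some $j\in S$ has at most $\alpha d/2$ children that lie in $S$ or have another parent in $S$. If $j$ is heavy, (P2) shows that at most two of its children are light or have a light parent. At most $l$ are leaders. This proves (P3).

(P4) Consider $\lfloor c_1/p\rfloor+1$ given entries of a row. None is nonzero with probability at least $(1-c_1)(1-p_0)$, and exactly one is nonzero with probability at least $c_1(1-c_1)$. Conditioning on the other entries gives $\Pr((Ax)_i=b)\le1-c$ for fixed $b$ and $x$ with $|\operatorname{supp}x|>c_1/p$.

If (P4) fails, record the support $S$, the exceptional rows, and at most $\delta n+1$ other rows whose equations in $(x_S,b)$ span those of all nonexceptional rows. For fixed choices of these sets, expose the spanning rows and select a solution with support $S$. It satisfies the remaining nonexceptional equations with probability at most $(1-c)^{(1-3\delta)n-1}$. There are $\exp(O(\delta\log(1/\delta))n)$ choices of the sets, so a small $\delta$ suffices. ∎

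Let $\mathcal X$ consist of the sinks and of those nodes with exactly one child for which that child is a sink or is also the only child of another node. Let $\mathcal Y$ be the corresponding set for the reversed digraph. All nodes of $\mathcal X\cup\mathcal Y$ are light. For the rest of this subsection, assume (P1)–(P4).

**Lemma 3.** Suppose $|\operatorname{supp}x|\le\delta n$ and $(Ax)_i=b$ for every follower $i\notin\operatorname{supp}x\cup\mathcal X$. Then $b=0$ and $\operatorname{supp}x\subseteq\mathcal X$. The same holds with $A^T,\mathcal Y$ in place of $A,\mathcal X$.

*Proof.* By (P4), $|\operatorname{supp}x|\le c_1/p$. By (P1), at most $10c_1n$ entries of $Ax$ are nonzero, so $b=0$. If $\operatorname{supp}x$ contains heavy nodes, apply (P3) to them. One of them, $j$, has a private child $i$, and $(Ax)_i=a_{ij}x_j\ne0$. This is a contradiction.

Thus all nodes of $S=\operatorname{supp}x\cup\mathcal X$ are light, and none has a leader as a child. Every child of a node of $S$ lies in $S$ or has a second parent in $S$. This follows from the equations for parents in $\operatorname{supp}x$, and from the definition for parents in $\mathcal X$. A node of $S$ with two children would therefore produce three nearby light nodes or a short cycle through a light node. By (P2), each node of $S$ has at most one child.

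Let $j\in S$ have the child $i$. If $i$ has a second parent in $S$, then $j\in\mathcal X$. Otherwise $i\in S$. A child of $i$ would then give a third light node or a cycle, so $i$ is a sink. Again $j\in\mathcal X$. ∎

Let $Z$ consist of the sources and the nodes whose only parent is a source. These nodes are unreachable. By (P2), the rest of $\mathcal Y$ consists of disjoint pairs of *twins*, that is, two nodes with the same sole parent. That parent is heavy and has no other light child, and the twins have no light children.

Twins are *equal* if their incoming weights agree. Merging two equal twins gives an equitable partition, so they lie in one cell of $\pi_{0EP}$. Define

$$\mathcal W=\{x\in\mathbb C^n:\ x_i=0\text{ for }i\in Z,\ \ x_i=x_{i'}\text{ for equal twins }i,i'\}.$$

This space is $L$-invariant and contains $e_j$ for every $j\notin\mathcal Y$. Moreover,

$$H\mathcal W=\mathbb C^T\quad\text{for every admissible }T.\tag{5}$$

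We use two choices of an invariant subspace $E\subseteq\mathcal W$. The arguments below apply to each choice separately.

- **(a)** $E$ is the largest $L$-invariant subspace of $\mathcal W$ whose vectors are supported in $\mathcal X$.
- **(b)** $E=\{0\}$. This choice is allowed only if $\mathcal X$ consists of sinks and no $l+1$ of them have the same in-degree.

The spaces $\mathcal W$ and $E$ depend only on the *local data*: the followers with at most one child, with their columns of $L$, and the followers with at most one parent, with their rows of $L$. Put

$$\mathcal I(\lambda)=(L-\lambda)\mathcal W+\operatorname{im}B+E.$$

Call $\lambda$ *bad* if $\mathcal I(\lambda)\ne\mathcal W$. Our aim is to exclude bad values.

**Lemma 4.** Every node outside $Z$ is reachable. If $\lambda$ is bad, the following hold.

1. Every $v$ that annihilates $\mathcal I(\lambda)$ but not $\mathcal W$ has $|\operatorname{supp}v|>\delta n$.
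2. Some $x\in\mathcal W$ satisfies $(L-\lambda)x\in\operatorname{im}B+E$ and has $x_j\ne x_1$ for more than $\delta n$ indices $j$.

*Proof.* Let $R$ be the reachable set and $U=V\setminus R$. The vector $A\mathbf 1_R$ vanishes outside $R$, and $R\not\subseteq\mathcal X$. Lemma 3 gives $|R|>\delta n$, so $|U|<\delta n$ by (P1). Since $A^T\mathbf 1_U$ vanishes outside $U$, we get $U\subseteq\mathcal Y$. The parent of a twin is heavy and hence reachable. Thus $U=Z$.

By the maximum principle, a vector $x\in\mathcal W$ that vanishes at the leaders and has $Lx\in\operatorname{im}B$ is zero. Counting dimensions gives $L\mathcal W+\operatorname{im}B=\mathcal W$. So a bad $\lambda$ is nonzero.

1) Equation (4) holds for all $j\notin\mathcal Y$. If $|\operatorname{supp}v|\le\delta n$, Lemma 3 gives $\operatorname{supp}v\subseteq\mathcal Y$. For twins $i,i'$ with weights $w,w'$, the equation of their parent is $wv_i+w'v_{i'}=0$. If $w\ne w'$, then $e_i,e_{i'}\in\mathcal W$, so also $(w-\lambda)v_i=(w'-\lambda)v_{i'}=0$. This forces $v_i=v_{i'}=0$. If $w=w'$, then $v_i=-v_{i'}$. Hence $v$ annihilates $\mathcal W$, a contradiction.

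2) The space $\mathcal K=\{x\in\mathcal W:(L-\lambda)x\in\operatorname{im}B+E\}$ has dimension greater than $l+\dim E$. If $x\in\mathcal K$ is supported in $\mathcal X$, then $(L-\lambda)x$ vanishes at the leaders by (P2), so it lies in $E$. In case (a), maximality gives $x\in E$. In case (b), $x$ is supported on the at most $l$ sinks of in-degree $\lambda$. Therefore some $x\in\mathcal K$ is not supported in $\mathcal X$.

Put $y=x-x_1\mathbf 1$. For every follower $i\notin\operatorname{supp}y\cup\mathcal X$, we have $(Ay)_i=-(Lx)_i=-\lambda x_1$. If $|\operatorname{supp}y|\le\delta n$, Lemma 3 gives $x_1=0$ and $\operatorname{supp}x\subseteq\mathcal X$, a contradiction. ∎

### B. Vectors with large support

Call $v$ *spread* if $|\operatorname{supp}v|\ge\delta n$ and, for some $\lambda$, equation (4) holds for all but at most $n^{2/3}$ columns. The vectors in Lemma 4(1) are spread.

For any $v$, the numbers $wv_i$ generate a free abelian group of finite rank. Its characters $\theta$ form a torus. Given $\tau>0$, define

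$$\varphi(\theta)=\frac1n\sum_{i,w}\nu_w\theta(wv_i),\qquad \mu(v)=\operatorname{meas}\{\theta:|\varphi(\theta)|\ge\tau\}.$$

**Lemma 5.** For each integer $h\ge1$ there are $\tau,\eta\in(0,\frac14)$ and $C$ with the following property. Let $\xi_1,\dots,\xi_n$ be independent with values in $\Omega\cup\{0\}$, and let $N$ count the nonzero ones. Suppose that $p_{iw}=\Pr(\xi_i=w)$ satisfy

$$\sum_{i}\sum_{w\in\Omega}|p_{iw}-p\nu_w|\le\eta d.\tag{6}$$

If $|\operatorname{supp}v|\ge\delta n$, then for every $b\in\mathbb C$,

$$\Pr\Big(\sum_i\xi_iv_i=b,\ N\ge d/2\Big)\le\frac{C\mu(v)}{\sqrt d}+n^{-h-1}.$$

*Proof.* By Fourier inversion, the probability is at most $\int|f|$, where $f(\theta)=\mathbb E[\theta(\sum_i\xi_iv_i)\mathbf 1_{\{N\ge d/2\}}]$. Put $q_i=\Pr(\xi_i=0)$ and

$$\psi(\theta)=\frac1d\sum_{i,w}q_ip_{iw}\big(1-\operatorname{Re}\theta(wv_i)\big).$$

We have $|\mathbb E\theta(\xi_iv_i)|^2\le1-2q_i\sum_wp_{iw}(1-\operatorname{Re}\theta(wv_i))$ and $\Pr(N<d/2)\le e^{-cd}$. Together with (6), this gives

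$$|f|\le e^{-d\psi}+e^{-cd},\qquad |\psi-(1-p)(1-\operatorname{Re}\varphi)|\le4\eta.\tag{7}$$

Let $u_0=(1-p_0)\delta/4$ and $\eta\le\min\{u_0/4,\tau^2/6\}$. Since $\int\varphi\le1-\delta$, we have $\int\psi\ge3u_0$. So $\{\psi\le u_0\}$ has measure less than 1. By (7), it is contained in $\{|\varphi|\ge\tau\}$.

The function $\sqrt\psi$ is subadditive, by Minkowski's inequality. Apply Lemma 1(2) to $\lfloor\sqrt{u_0/u}\rfloor$ copies of $\{\psi\le u\}$ to obtain

$$\operatorname{meas}\{\psi\le u\}\le2\sqrt{u/u_0}\,\mu(v)\qquad(0<u\le u_0).$$

By (7), the region $|\varphi|\ge\tau$ therefore contributes at most $C\mu(v)/\sqrt d$.

Now let $|\varphi(\theta)|<\tau$. Then $\psi>u_0$ and $|f|\le2e^{-cd}$, which suffices if $p>\eta$. If $p\le\eta$, consider

$$F(z)=\mathbb E\Big[z^N\theta\Big(\sum_i\xi_iv_i\Big)\Big]=\prod_i(1+g_i),\qquad g_i=\sum_wp_{iw}\big(z\theta(wv_i)-1\big).$$

On $|z|=1/\tau$, condition (6) gives $\operatorname{Re}\sum g_i\le2d$ and

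$$\sum|g_i|^2\le4\tau^{-2}\sum(1-q_i)^2\le12\tau^{-2}\eta d\le2d.$$

Since $|1+g|\le\exp(\operatorname{Re}g+|g|^2/2)$, we get $|F|\le e^{3d}$ on this circle. Cauchy's estimate for the coefficients of degree at least $d/2$ gives $|f|\le2(e^3\sqrt\tau)^d$. By (3), this is at most $n^{-h-1}$ for small $\tau$. ∎

**Lemma 6.** Fix $h$, and take $\tau,\eta$ from Lemma 5. There is an event $\mathcal D$, holding whp, with the following property. Fix $c>0$. For every deterministic subspace $\mathcal Z$ of dimension $r\ge cn$ and every $\rho\in[n^{-h},1]$,

$$\Pr\big(\mathcal D,\text{ and some spread }v\text{ with }\mu(v)\le\rho\text{ annihilates }\mathcal Z\big)\le(\rho d^{-1/4})^r.$$

*Proof.* Let $\mathcal D$ be the event that, for every set $J$ of at least $K_0n/d$ columns, the frequencies

$$p_{iw}=|\{j\in J:a_{ij}=w\}|/|J|\tag{8}$$

satisfy (6). For a set $R$ of rows, the number of entries equal to $w$ in $R\times J$ deviates from its mean by more than $\eta d|J|/(2|\Omega|)$ with probability at most $2e^{-c'd|J|}$, where $c'>0$ is constant. For a large constant $K_0$, a union bound shows that $\mathcal D$ holds whp. On $\mathcal D$, fewer than $K_0n/d$ columns have fewer than $d/2$ nonzero entries.

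Suppose $v$ is as in the statement and $(\lambda,v)$ satisfies (4) on a set $I_0$ of at least $n-n^{2/3}$ columns. For $I\subseteq V$, let $M_I(t)$ be the matrix formed by a basis of $\mathcal Z$ and the columns $I$ of $L-t$. Choose $I\subseteq I_0$ such that the columns of $M_I(\lambda)$ form a basis of $\operatorname{im}M_{I_0}(\lambda)$. Then $|I|\le n-r-1$. There are two cases.

- If the rank of $M_{I_0}(t)$ over $\mathbb C(t)$ exceeds $r+|I|$, add to $I$ one index of $I_0$ that raises the rank over $\mathbb C(t)$. Then $\lambda$ is one of at most $n$ values at which $M_I$ loses rank.
- Otherwise, $\operatorname{im}M_I(t)=\operatorname{im}M_{I_0}(t)$ at every value $t$ where $M_I(t)$ has full column rank.

Call $(t,v')$ a candidate if $v'$ annihilates $M_I(t)$, $|\operatorname{supp}v'|\ge\delta n$, and $\mu(v')\le\rho$. Select one candidate at each value where the rank drops and one among all remaining values, whenever they exist. This list has at most $n+1$ members and depends only on $I$, $D$, and the columns $I$ of $A$. In either case, some member satisfies (4) on all of $I_0$.

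Fix $I$. Condition on the multiset of entries of each row, which fixes $D$, and on the columns $I$. Expose the other columns in increasing order. If $J$ is the set of columns still unexposed, the entries of the next column are independent with the probabilities (8). These probabilities are determined by what has been exposed.

Let $J_0$ consist of the columns in $I_0\setminus I$ that have at least $d/2$ nonzero entries and are exposed while $|J|\ge K_0n/d$. On $\mathcal D$, we have $|J_0|\ge r-O(n/\log n)$, and (6) holds at each of these steps. Fix $J_0$ and a member of the list. By Lemma 5, each such step succeeds with conditional probability at most $C\rho/\sqrt d$. The total probability is at most

$$4^n(n+1)\big(C\rho/\sqrt d\big)^{r-O(n/\log n)}\le e^{O(n)}\big(\rho/\sqrt d\big)^r.$$

This proves the lemma, since $r\ge cn$ and $d\to\infty$. ∎

A set $X\subseteq V$ is *free* for $v$ if the sums $\sum_{i\in X}a_iv_i$, with $a_i\in\Omega\cup\{0\}$, are pairwise distinct.

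Given constants $K,\gamma>0$, call $X$ *deficient* if $|X|\le K\log n$ and $X$ has no free subset of size at least $|X|-\gamma\log n$. For each $v$, fix a maximal family of disjoint deficient sets and let $P(v)$ be its union. Then no set disjoint from $P(v)$ is deficient.

**Lemma 7.** For fixed $K,\gamma,\beta>0$, whp every spread $v$ has $|P(v)|\le\beta n$.

*Proof.* We first show that, for each fixed $h$, whp every spread $v$ has $\mu(v)\le n^{-h}$. Put $k=h+1$, and define the random vector

$$z=\sum_{s=1}^kw_se_{i_s}-\sum_{s=k+1}^{2k}w_se_{i_s},$$

where the $i_s$ are uniform, the $w_s$ have law $\nu$, and all are independent. Then $\Pr(z=0)=O(n^{-k})$, since $z=0$ requires every index to be repeated.

Suppose $\rho/2<\mu(v)\le\rho$ with $\rho\in[n^{-h},1]$. For $|S|\le\tau n/2$, let $\varphi_S$ be $\varphi$ with the terms $i\in S$ omitted. The probability that all $i_s$ avoid $S$ and $v^Tz=0$ equals

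$$\int|\varphi_S|^{2k}\ge(\tau/2)^{2k}\rho/2.$$

Draw $r=\lfloor\tau n/(4k)\rfloor$ independent copies of $z$, each time taking for $S$ the indices already used. With probability at least $(c\rho)^r$, they are nonzero, have disjoint supports, and are annihilated by $v$. Averaging Lemma 6 over these draws shows that $\mathcal D$ holds and such a spread $v$ exists with probability at most $(d^{-1/4}/c)^r$. Summing over $O(\log n)$ dyadic values of $\rho$ proves the claim.

Next, let $X$ be deficient and let $X'$ be a maximal free subset. Each $i\in X\setminus X'$ gives a relation $v^Tz=0$ supported on $X'\cup\{i\}$ with $z_i\ne0$. Its entries lie in the finite set $\Delta$ of differences of elements of $\Omega\cup\{0\}$. So $X$ carries $t=\lceil\gamma\log n\rceil$ independent relations.

If $|P(v)|>\beta n$, there are $s=\lceil\beta n/(K\log n)\rceil$ disjoint deficient sets. Their relations span a space of dimension $r=st\ge\beta\gamma n/K$. The number of possible spaces is at most

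$$\big((n+1)^{K\log n}|\Delta|^{tK\log n}\big)^s\le n^{hr}$$

for a constant $h=h(K,\gamma,\Omega)$. Use the claim with this $h$ and Lemma 6 with $\rho=n^{-h}$. The union bound is $d^{-r/4}=o(1)$. ∎

### C. Exclusion of bad values

We now fix the remaining constants. Choose an integer $m\ge3$ with

$$\tfrac16\alpha(m-1)\log(m-1)\ge22m+2.\tag{9}$$

Put $K=30m$. Choose $0<\gamma\le\frac1{10}\min\{\alpha,1-p_0\}$ with $3\gamma\log(20e/\gamma)+\gamma\log2\le\frac14$. Put $\beta=\gamma\delta/80$.

For every pair of subspaces $\mathcal I\subsetneq\mathcal W$, fix once and for all a vector that annihilates $\mathcal I$ but not $\mathcal W$. For a bad $\lambda$, the letter $v$ denotes this vector for $\mathcal I(\lambda)$.

A follower is *ordinary* if it is heavy, has no light child, and its column has at most $\gamma d$ nonzero entries in the rows $P(v)$. By (P1) and Lemma 7, whp all but $\delta n/4$ nodes are ordinary, for every bad $\lambda$. For $d>3\log n$, this uses the fact that whp no node is light.

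A heavy node $j$ *splits* for $\lambda$ if there is a set $R$ of rows such that $\sum_{i\in R}a_{ij}e_i\in\mathcal I(\lambda)$, and both $R$ and its complement contain at least $\alpha d$ children of $j$.

**Lemma 8.** If $d\le3\log n$, then whp fewer than $m$ nodes split for each bad $\lambda$.

*Proof.* Assume the conclusions of Lemmas 2 and 7. Suppose that distinct nodes $j_1,\dots,j_m$ split for a bad $\lambda$, with sets $R_s$ and vectors $z_s\in\mathcal I(\lambda)$. Choose $x^s\in\mathcal W$ with $z_s-(L-\lambda)x^s\in\operatorname{im}B+E$.

*Step 1: every combination $x=\sum b_sx^s$ with $(b_s)\ne0$ has support larger than $\delta n$.* Suppose not, and put $z=\sum b_sz_s$. Then $(Ax)_i+z_i=0$ for every follower $i\notin\operatorname{supp}x\cup\mathcal X$. Since $z$ has $O(d)$ nonzero entries, (P4) gives $|\operatorname{supp}x|\le c_1/p$.

Apply (P3) to the set formed by the heavy nodes of $\operatorname{supp}x$ and the nodes $j_s$ with $b_s\ne0$. Let $j$ be the resulting node. If $j=j_s$ with $b_s\ne0$, it has private children inside and outside $R_s$. Their equations give $x_j+b_s=0$ and $x_j=0$. Otherwise $x_j\ne0$, while a private child gives $x_j=0$. Both cases are contradictory.

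*Step 2: the vectors $z_s$ can replace randomly chosen columns.* For a set $J$ of heavy nodes, put

$$\mathcal I_J(t)=(L-t)\{x\in\mathcal W:x_J=0\}+\operatorname{im}B+E+\operatorname{span}\{z_1,\dots,z_m\}.$$

Draw $k_1,\dots,k_m$ independently and uniformly from $V$. With probability at least $(\delta/2)^m$, they are distinct ordinary nodes outside $\{j_1,\dots,j_m\}$, their columns have disjoint supports, and the matrix $[x^s_{k_r}]$ is invertible. Indeed, before each draw some nontrivial combination of the $x^s$ vanishes at the earlier draws. By Step 1, its support contains at least $\delta n/2$ suitable nodes.

For $J=\{k_1,\dots,k_m\}$, invertibility gives $(L-\lambda)e_k\in\mathcal I_J(\lambda)$ for each $k\in J$. Hence $\mathcal I_J(\lambda)=\mathcal I(\lambda)$, and the same holds for every subset of $J$.

On the other hand, $\mathcal I_\emptyset(t)=\mathcal W$ for generic $t$. If the generic dimension of $\mathcal I_J(t)$ equals $\dim\mathcal I(\lambda)$, removing a suitable element from $J$ therefore raises it. Otherwise we may remove any element. Thus, with probability at least $(\delta/2)^m/m$, a uniformly random $(m-1)$-tuple $J$ has the following property.

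> $\mathcal E_J$: There are a bad $\lambda$ and vectors $z_1,\dots,z_m$, each a restriction of a column of $A$ outside $J$, such that $\mathcal I_J(\lambda)=\mathcal I(\lambda)$ and $\dim\mathcal I_J(t)$ drops at $t=\lambda$. The nodes of $J$ are distinct and ordinary, and their columns have disjoint supports.

We include (P1)–(P4) in this event.

*Step 3: $\Pr(\mathcal E_J)\le1/n$ for fixed $J$.* Condition on the columns outside $J$ and, for each row, on the multiset of its entries in $J$. All outcomes in $\mathcal E_J$ then have the same local data, because the nodes of $J$ and their children are heavy.

There are at most $(n2^{10d})^m\le n^{22m}$ choices of the $z_s$. Each fixes $\mathcal I_J(t)$ and leaves at most $n$ choices of $\lambda$. These choices determine $v$.

Fix such a choice that is compatible with $\mathcal E_J$. The number of rows outside $P(v)$ with a nonzero entry in $J$ lies between $(m-1)(\alpha-\gamma)d$ and $K\log n$. These rows therefore contain a free set $X$ of size at least $(m-1)\alpha d/2$. Each row of $X$ has one nonzero entry in $J$, and the positions of these entries are independent and uniform. Given the other rows, the equations (4) for the columns $J$ determine all these positions. By (3) and (9),

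$$\Pr(\mathcal E_J)\le n^{22m+1}(m-1)^{-(m-1)\alpha d/2}\le1/n.$$

Steps 2 and 3 bound the failure probability by $o(1)+m(2/\delta)^m/n$. ∎

**Proposition 1.** Whp $\mathcal R+E=\mathcal W$ for choice (a), and also for choice (b) whenever it is allowed.

*Proof.* By Lemma 1(1) on $\mathcal W/E$, it suffices to exclude bad values. Assume the conclusions of the preceding lemmas. Let $\lambda$ be bad and take $x$ from Lemma 4(2).

For a heavy follower $j$, form $A^*$ by adding column 1 of $A$ to column $j$ and then setting column 1 to zero. Put $L^*=D-A^*$. Then $L^*y=Ly$ when $y_1=y_j$, and $L^*e_1=D_1e_1$. In particular, $\mathcal W$ is $L^*$-invariant. If $x_j\ne x_1$, then

$$
\begin{aligned}
\mathcal I(\lambda)&=(L-\lambda)\{y\in\mathcal W:y_1=y_j\}+\operatorname{im}B+E\\
&=(L^*-\lambda)\mathcal W+\operatorname{im}B+E.
\end{aligned}\tag{10}
$$

Hence $\lambda$ is an eigenvalue of $L^*$.

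*Case 1: $d>3\log n$.* Whp no node is light, so $\mathcal W=\mathbb C^n$ and $E=0$. Whp all but $o(n)$ followers $j$ have at least $0.9d(1-p)$ rows with $a_{ij}\ne0=a_{i1}$. If $j$ is ordinary, at least $0.8d(1-p)\ge2.3\log n$ of these rows lie outside $P(v)$. They contain a free set of size at least $2\log n$.

Thus a bad value implies the following event for at least $\delta n/2$ followers $j$. For some $\lambda$, the space $\operatorname{im}(L^*-\lambda)+\operatorname{im}B$ is proper, its fixed annihilator $v$ satisfies the equation of column $j$, and $a_{i1}\ne a_{ij}$ on a free set of at least $2\log n$ rows.

For fixed $j$, condition on everything except the order within each pair $(a_{i1},a_{ij})$. This fixes $L^*$ and leaves at most $n$ pairs $(\lambda,v)$. Given the other rows, the equation determines the order in every row of the free set. The event thus has probability at most $n2^{-2\log n}=o(1)$. Markov's inequality completes this case.

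*Case 2: $d\le3\log n$.* Let $\mathcal A$ be the set of matrices that satisfy the preceding lemmas and have a bad value. Fix one bad $\lambda$ for each of them.

For $A\in\mathcal A$, there are at least $\delta n/2$ ordinary nodes $j$ such that $x_j\ne x_1$, $a_{j1}=0$, and columns 1 and $j$ have disjoint supports. For each such pair $(A,j)$, the matrix $A^*$ has the same probability as $A$, and its first column is zero. We bound the number of pairs that produce a given $A^*$.

The local data of $A$ can be read from $A^*$, since $j$ and the children of leader 1 are heavy. There are at most $n$ choices of $\lambda$. By (10), each determines $\mathcal I(\lambda)$ and $v$.

Fix $\lambda$ and one pair $(A_0,j_0)$ that produces $(A^*,\lambda)$. Let $(A,j)$ be another, with $j\ne j_0$. Column $j$ of $A_0$ is the disjoint sum of columns 1 and $j$ of $A$, and

$$Ae_1=(D_1-\lambda)e_1-(L-\lambda)e_1\in\mathcal I(\lambda).$$

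Both 1 and $j$ are heavy in $A$, and $j$ has equally many parents in $A$ and $A_0$. So $j$ splits for $\lambda$ in $A_0$. By Lemma 8, there are at most $m$ choices of $j$, including $j_0$.

Finally, fix $j$. Column $j$ of $A^*$ has at most $20d$ nonzero entries, and $A$ is determined by which of them belong to its own column $j$. At most $\gamma d$ of the latter lie in $P(v)$, which gives at most $(20e/\gamma)^{\gamma d}$ choices there. The entries outside $P(v)$ lie in a free set, apart from at most $\gamma\log n$ rows. Once these rows are decided, equation (4) decides the rest. By the choice of $\gamma$, there are at most $n^{1/4}$ matrices $A$.

Double counting now gives

$$\frac{\delta n}2\Pr(\mathcal A)\le mn^{5/4}(1-p)^n\le mn^{5/4-1/3}.$$

Hence $\Pr(\mathcal A)=o(1)$. ∎

### D. The criterion

**Theorem 1.** Fix $l,\Omega,\nu$, $\varepsilon>0$, and $p_0<1$. Suppose $np\ge(\frac13+\varepsilon)\log n$ and $p\le p_0$. Whp the following holds in $\mathcal G(n,p)$, simultaneously for all target sets $T$ in which each node has at least two children:

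*System (1) is target controllable if and only if all targets are reachable and lie in distinct cells of $\pi_{0EP}$.*

More generally, this holds for all $T$ disjoint from $\mathcal X$.

*Proof.* Necessity was shown in Section II. Let $T$ be admissible and disjoint from $\mathcal X$, and use choice (a). Then $HE=0$. Proposition 1 and (5) give $H\mathcal R=H\mathcal W=\mathbb C^T$. Nodes with at least two children are not in $\mathcal X$. ∎

**Remark 1.** The same argument shows that the set of all heavy nodes is controllable. Hence heavy nodes lie in distinct cells. The children of leader 1 are heavy, so the layer hypothesis of [1] fails whp throughout the range (3).

## IV. Thresholds for Target Controllability

**Theorem 2.** Suppose $|\Omega|\ge2$, $np\to\infty$, and $np\le(\frac13-\varepsilon)\log n$ for a fixed $\varepsilon>0$. Whp $\mathcal G(n,p)$ has an admissible set of three targets, each with at least two children, that is not controllable.

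*Proof.* Fix distinct $w,w'\in\Omega$. Split $V$ into five parts $V_0,\dots,V_4$, each of size at least $n/6$, with the leaders in $V_0$. Expose the rows part by part. By Lemma 1(3), whp at least $n/12$ nodes are reachable within $V_0$.

Given a set $S$ in earlier parts, count the nodes of the next part whose sole parent lies in $S$ and whose incoming weight is prescribed. This count is binomial with mean at least $|S|n^{-1/3+\varepsilon}$. Whp no node has more than $4\log n$ children, so passing to distinct parents or grandparents loses only logarithmic factors. We therefore find, in turn, at least

- $n^{2/3+\varepsilon-o(1)}$ nodes $b\in V_1$ whose sole parent $u$ is reachable, with weight $w'$;
- $n^{1/3+2\varepsilon-o(1)}$ nodes $c\in V_2$ whose sole parent is such a node $b$, with weight $w$;
- $n^{3\varepsilon-o(1)}$ nodes $a\in V_3$ whose sole parent is the grandparent $u$ of such a node $c$, with weight $w$.

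Select one triple $a,b,c$. Whp each of its nodes has two children in $V_4$. The in-degree of $b$ differs from those of $a$ and $c$, and $a,c$ have different distances from the leaders. So the triple is admissible. However,

$$\zeta=w'x_a-wx_b-(w'-w)x_c$$

satisfies $\dot\zeta=-w\zeta$ for every input. ∎

**Remark 2.** Suppose (3) holds and $np\le(\frac12-\varepsilon)\log n$. Two stages of the same construction give, whp, reachable equal twins with at least two children each. Thus the cell condition cannot be omitted from Theorem 1.

**Theorem 3.** Make the assumptions of Theorem 1. Let $\kappa=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\Omega$ and

$$\omega_n=np-\log n+\frac{\kappa l}{2l+2}\log\log n.$$

Whp the following two statements are equivalent in $\mathcal G(n,p)$.

1. Every admissible target set is controllable.
2. No $l+1$ sinks have the same in-degree.

Their probability tends to 1 if $\omega_n\to+\infty$, and to 0 if $\omega_n\to-\infty$.

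*Proof.* *Step 1: the obstruction.* Assume the conclusions of Section III. Let $i$ be a sink with at least $\alpha d$ parents. It is reachable by Lemma 4.

Suppose another node $i'$ lies in the cell of $i$. Then $i'$ has a parent in the cell of each heavy parent of $i$. Heavy nodes lie in distinct cells, and each node has at most two light parents. Hence $i$ and $i'$ share two parents. This gives a four-cycle through the light node $i$, contrary to (P2). So $\{i\}$ is a cell.

Now suppose that $l+1$ such sinks have the same in-degree. Let $T$ contain one node of each reachable cell. If $T$ were controllable, (2) and a dimension count would show that $\mathcal R$ contains the indicator of every reachable cell. It would then contain $l+1$ independent eigenvectors $e_i$ of $L$ with the same eigenvalue. Lemma 1(1) on $\mathcal R$ bounds the dimension of an eigenspace by $l$. Thus statement 1 fails.

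*Step 2: coincidences of in-degrees.* If $d>2\log n$, whp there are no sinks. Let $d\le2\log n$ and $M=ne^{-d}$. The number $s$ of sinks is binomial with mean $(1+o(1))M$, and

$$M^{l+1}d^{-\kappa l/2}=\Theta\big(e^{-(l+1)\omega_n}\big).\tag{11}$$

Condition on the set of sinks, where $s=o(n)$ whp, and select $r\le d^{\kappa/2}$ of them. Each other column is conditioned to have a nonzero off-diagonal entry. On the selected rows, this changes its law by $O(rpe^{-d})$ in total variation. Poisson approximation costs at most $np^2$ per row.

Up to an error $o(1)$, the selected in-degrees are therefore independent copies of $Y=\sum_wwN_w$. Here $N_w$ counts the parents with weight $w$, and the $N_w$ are independent Poisson variables with means $(1+o(1))\nu_wd$. Whp all selected sinks have at least $\alpha d$ parents.

Condition on the $N_w$ outside a rationally independent subset of $\Omega$ of size $\kappa$. Then $Y$ determines the remaining counts, so every atom of $Y$ is $O(d^{-\kappa/2})$. Also, $\Omega$ generates a free abelian group of rank $\kappa$. Chebyshev's inequality in its coordinates gives a set of $O(d^{\kappa/2})$ values that contains $Y$ with probability at least $\frac12$.

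If $\omega_n\to+\infty$, then whp $s\le Me^{\omega_n/2}\le d^{\kappa/2}$. Take $r=s$. By (11), the probability of an $(l+1)$-fold coincidence is $O(s^{l+1}d^{-\kappa l/2})+o(1)=o(1)$.

If $\omega_n\to-\infty$, then whp $s\ge M/2$. Take $r=\lfloor\min\{M/2,d^{\kappa/2}\}\rfloor$, so that $r^{l+1}d^{-\kappa l/2}\to\infty$. Use a Poisson number of samples with mean $r/2$, which is whp at most $r$. The multiplicities of the values $y$ are independent Poisson variables with bounded means $u_y$. Hölder's inequality gives

$$\sum_yu_y^{l+1}\ge cr^{l+1}d^{-\kappa l/2}\to\infty.$$

The probability that all multiplicities are at most $l$ is at most $\exp(-c\sum_yu_y^{l+1})=o(1)$.

*Step 3: the equivalence.* If $d\le\frac23\log n$, Steps 1 and 2 show that both statements fail whp.

Let $d>\frac23\log n$. Then $nd^2e^{-2(1-\varepsilon)d}\to0$. As in the proof of (P2), whp no two light nodes are within undirected distance two, and each sink has at least $\alpha d$ parents. In particular, $\mathcal X$ is the set of sinks and $\mathcal Y$ is the set of sources. If statement 2 fails, Step 1 applies. If it holds, choice (b) is allowed. Proposition 1 then gives $\mathcal R=\mathcal W$, and (5) gives statement 1. ∎

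**Corollary 1.** Under the assumptions of Theorem 1, if $\omega_n\to+\infty$, then whp the unreachable nodes are exactly the sources, and the set of all other nodes is controllable. In particular, the probability of complete controllability tends to $\exp(-e^{-t})$ if $np-\log n\to t$, and to 1 if $np-\log n\to\infty$.

*Proof.* Step 3 gives $\mathcal R=\mathcal W$, where $\mathcal Y$ is the set of sources. The number of sources is $\operatorname{Bin}(n,(1-p)^{n-1})$. It converges to a Poisson variable with mean $e^{-t}$ in the first case, and to zero in the second. ∎

Taking $p=\frac12$ and $\Omega=\{1\}$ shows that almost all digraphs are Laplacian controllable from one prescribed leader. The next corollary allows cells of arbitrary size.

**Corollary 2.** Let $\pi$ be an equitable partition of any weighted digraph $\mathcal G$ in which each leader is a cell. Suppose that, for $1\le r\le k$, the nodes at distance $r$ from the leaders form one cell $C_r$. If $k=0$, let $\mathcal G'=\mathcal G/\pi$. If $k\ge1$, obtain $\mathcal G'$ from $\mathcal G/\pi$ by deleting the leaders and $C_1,\dots,C_{k-1}$, and making $C_k$ the only leader.

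If the set of reachable nodes of $\mathcal G'$ is controllable, then every admissible target set of $\mathcal G$ is controllable.

*Proof.* For $k\ge1$, apply $L_\pi$ successively to the unit vectors of the leaders and of $C_1,\dots,C_{k-1}$. This shows that $\mathcal R(\mathcal G/\pi)$ contains the unit vectors of $C_1,\dots,C_k$. Modulo these and the leaders, it is generated from the column of $C_k$ by the principal submatrix of $L_\pi$ on the remaining cells. Those cells have no deleted parent, so the same description holds in $\mathcal G'$.

Hence, for every $k\ge0$, the space $\mathcal R(\mathcal G/\pi)$ contains the unit vector of each reachable cell. Now apply (2), noting that $\pi$ refines $\pi_{0EP}$. ∎

**Remark 3.** If $k$ is the largest finite distance, the hypothesis on $\mathcal G'$ is trivial, and Corollary 2 is Theorem 1 of [1]. By Corollary 1, the hypothesis also holds whp for $\mathcal G'=\mathcal G(n,p)$ when (3) holds and $\omega_n\to+\infty$. The conclusion then holds simultaneously for all digraphs $\mathcal G$ that reduce to this $\mathcal G'$.

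## V. Target Controllability of a High-Order Multiagent System

For an integer $q\ge1$, consider

$$x^{(q)}=-Lx+Bu,\qquad y=Hx.\tag{12}$$

**Corollary 3.** Under their respective assumptions, Theorems 1–3 also hold for system (12).

*Proof.* By [1, Theorem 3], for the same digraph, leaders, and targets, system (12) is target controllable if and only if system (1) is. ∎

## VI. Illustrative Examples

**Example 1.** Let node 1 be the only leader of a four-node digraph whose only edges have weights $a_{21}=1$, $a_{31}=2$, and $a_{43}=1$. All cells of $\pi_{0EP}$ are singletons, so $T=\{2,3,4\}$ is admissible. However, $\zeta=2x_2-x_3-x_4$ satisfies $\dot\zeta=-\zeta$. Thus the criterion does not hold on every graph. This is the configuration of Theorem 2, and its two sinks have the same in-degree.

**Example 2.** Change $a_{43}$ to 3. The transfer functions from $x_1$ to the three targets become

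$$\frac1{s+1},\qquad\frac2{s+2},\qquad\frac6{(s+2)(s+3)}.$$

They are linearly independent, so $T$ is controllable, although the first distance layer contains two cells.

**Example 3.** Take one leader. For $\Omega=\{1\}$ or $\Omega=\{1,2\}$, the threshold in Theorem 3 is $np=\log n-\frac14\log\log n$. For $\Omega=\{1,\sqrt2\}$, it is $np=\log n-\frac12\log\log n$. At $np=\log n-\frac13\log\log n$, the criterion therefore whp fails for some target set with weights $\{1,2\}$, and whp holds for every target set with weights $\{1,\sqrt2\}$.

## VII. Conclusion

We have studied the equitable partition criterion on random digraphs with a fixed number of leaders, finitely many weights, and edge probability bounded away from 1. For $np\ge(\frac13+\varepsilon)\log n$, it whp needs no hypothesis on the distance layers, provided that every target has at least two children. The constant $\frac13$ is optimal when at least two weights occur. In the same range, its validity for all target sets is whp determined by coincidences among the in-degrees of sinks. We have not proved that $\frac13$ is optimal for unit weights, and we have not treated undirected graphs.

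## References

[1] Y. Ji, Z. Ji, Y. Liu, and C. Lin, "Target controllability of multiagent systems under directed weighted topology," arXiv:2302.05135, 2023.

[2] H. G. Tanner, "On the controllability of nearest neighbor interconnections," *Proc. IEEE Conf. Decision and Control*, 2004.

[3] A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt, "Controllability of multi-agent systems from a graph-theoretic perspective," *SIAM J. Control Optim.*, vol. 48, 2009.

[4] S. Zhang, M. Cao, and M. K. Camlibel, "Upper and lower bounds for controllable subspaces of networks of diffusively coupled agents," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[5] C. O. Aguilar and B. Gharesifard, "Almost equitable partitions and new necessary conditions for network controllability," *Automatica*, vol. 80, 2017.

[6] H. J. van Waarde, M. K. Camlibel, and H. L. Trentelman, "A distance-based approach to strong target control of dynamical networks," *IEEE Trans. Autom. Control*, vol. 62, 2017.

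[7] Y. Hao, Q. Wang, Z. Duan, and G. Chen, "Target controllability of networked LTI systems," *IEEE Trans. Netw. Sci. Eng.*, 2022.

[8] S. O'Rourke and B. Touri, "On a conjecture of Godsil concerning controllable random graphs," *SIAM J. Control Optim.*, vol. 54, 2016.

[9] K. Luh and S. O'Rourke, "Eigenvectors and controllability of non-Hermitian random matrices and directed graphs," arXiv:2004.10543.

[10] P. Lopatto and K. Luh, "Tail bounds for gaps between eigenvalues of sparse random matrices," arXiv:1901.05948.

[11] N. J. Christoffersen, K. Luh, H. H. Nguyen, and J. Wang, "Eigenvalue gaps of the Laplacian of random graphs," arXiv:2501.00234.

[12] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

[13] J. Kahn, J. Komlós, and E. Szemerédi, "On the probability that a random ±1-matrix is singular," *J. Amer. Math. Soc.*, vol. 8, 1995.

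[14] H. H. Nguyen and M. M. Wood, "Local and global universality of random matrix cokernels," arXiv:2210.08526.

[15] K. P. Costello and V. Vu, "On the rank of random sparse matrices," *Combin. Probab. Comput.*, vol. 19, 2010.

[16] M. L. J. Hautus, "Controllability and observability conditions of linear autonomous systems," *Indag. Math.*, vol. 31, 1969.

[17] M. Kneser, "Summenmengen in lokalkompakten abelschen Gruppen," *Math. Z.*, vol. 66, 1956.

[18] R. M. Karp, "The transitive closure of a random digraph," *Random Structures Algorithms*, vol. 1, 1990.
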